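# Convex/Concave Decompositions of Abs-Linear Forms in Lowest Terms

Claude

*Autonomous unpublished manuscript*

**Abstract:** The convex and concave parts obtained by propagation through an abs-linear form grow like the numerator and denominator of a fraction that is never reduced. We show how to reduce this fraction. A form with $s$ switching variables has $s$ convex prime functions, and cancelling them yields a decomposition in lowest terms in $O(s^3)$ operations. Suppose that the matrix through which the variables enter the switching equation has full row rank, as is always the case when the offsets are counted as variables. Then no DC decomposition, polyhedral or not, is pointwise tighter, except by a constant. Without the rank condition, finding a decomposition with this property is NP-hard. For abs-normal forms with $C^2$ data we obtain exact local DC decompositions, whose subdifferentials at the base point form a minimal pair if the Linear Independence Kink Qualification holds there. On a family of convex univariate functions, cancellation reduces the number of DCA iterations from exponentially many to one.

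**Keywords:** DC function; abs-linear form; minimal pair; ReLU network; DCA

## 1. Introduction and Notation

A continuous piecewise linear function $f:\mathbb R^n\to\mathbb R$ is a difference of convex functions in infinitely many ways, and methods such as the DC algorithm (DCA) [1] depend on the choice. Following Griewank and Walther [2], we write a DC decomposition as an average

$$f=\tfrac12(\check f+\hat f)\qquad\text{with}\qquad \check f=f+\delta\ \text{ convex},\qquad \hat f=f-\delta\ \text{ concave}.\tag{1}$$

Accordingly, we call $\delta:\mathbb R^n\to\mathbb R$ a *radius* of $f$ if $\delta+f$ and $\delta-f$ are convex. Every radius is convex, and a nonnegative one yields the inclusion $\hat f\le f\le\check f$.

In [2] a radius is propagated alongside the evaluation of $f$. The authors observe that the two parts drift apart, compare this to the growth of fractions in rational arithmetic, and leave open whether some cancellation is possible. We take the comparison literally. *Does an evaluation procedure have prime factors, and does cancelling them leave a decomposition that cannot be tightened?*

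### Divisors and Minimal Radii

We say that a convex function $g$ *divides* $h$ if $h-g$ is convex, so that the affine functions play the role of units. A radius $\delta$ is *minimal* if every radius $\tilde\delta\le\delta$ differs from $\delta$ by a constant.

Every convex function has an affine minorant. Hence the parts $\check f$ and $-\hat f$ of a minimal decomposition have only affine common divisors, and the decomposition is undominated in the terminology of [3]. If $f$ and a minimal $\delta$ are positively homogeneous, then $\check f$ and $-\hat f$ are the support functions of a *minimal pair* of compact convex sets. This means that no other pair of nonempty compact convex subsets has the same difference of support functions. Such pairs are the reduced fractions in the theory of Pallaschke and Urbański [4].

Minimal decompositions can be constructed for positively homogeneous piecewise linear functions of two variables [5,6]. From dimension three on they need not be unique up to linear terms [7]. Brandenburg, Grillo and Hertrich [8] fix a polyhedral complex and show that the decompositions compatible with it form a polyhedron. Those with the fewest pieces are among its vertices, and for ReLU networks with one hidden layer the solution is unique. For nested absolute values, however, the complex may have exponentially many cells, and competitors with kinks elsewhere are not covered. We know of no earlier polynomial-time construction of minimal decompositions that allows both arbitrary nesting depth and arbitrary dimension.

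### Abs-Linear Forms and Propagated Radii

Except in Section 5, the function $f$ is given in the abs-linear form [9]

$$z=c+Zx+L|z|,\qquad f(x)=d+a^\top x+w^\top|z|.\tag{2}$$

Here $z\in\mathbb R^s$ contains the switching variables, $c\in\mathbb R^s$ is the *offset*, and $L$ is strictly lower triangular. Moduli and inequalities are componentwise. For a matrix or vector $A$ we write $A^\pm=\frac12(|A|\pm A)$, and $A_j$ is its $j$th row.

The form in [2] also contains a term $Mz$. It reduces to (2) on multiplying by $(I-M)^{-1}$ and eliminating the variables whose modulus is never used. In particular, every ReLU network with $s$ neurons has such a form, and its biases correspond bijectively to the offsets.

The rules of [2] assign the radius zero to affine functions of $x$ and continue with

$$\delta\Big(\sum_i\alpha_iv_i\Big)=\sum_i|\alpha_i|\,\delta v_i,\qquad \delta|v|=|v|+2\,\delta v.\tag{3}$$

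Applied to (2), they give the *propagated radius* $\delta f=|w|^\top(I-2|L|)^{-1}|z|$. For ReLU networks one commonly uses the *layerwise rule* $\max(G-H,0)=\max(G,H)-H$ instead [10–13]. Its blow-up is a recognized numerical obstacle [12].

In Section 2 we construct the primes. In Section 3 we cancel them and obtain a radius $\delta^*$ that divides both of the radii just mentioned, provided every switching variable depends on $x$. Section 4 contains the main result: if $Z$ has full row rank, then $\delta^*$ is minimal among all radii. Section 5 gives a local version for piecewise smooth functions under the Linear Independence Kink Qualification (LIKQ) of [14]. Section 6 shows by an example that cancellation can save exponentially many DCA iterations, and Section 7 summarizes the results and their limits.

## 2. Factoring the Moduli into Primes

The switching variables depend on $c$ and $x$ only through $u=c+Zx$. The equation $z=u+L|z|$ defines a piecewise linear bijection $u\mapsto z$ of $\mathbb R^s$, with inverse $z\mapsto z-L|z|$.

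Suppose that $z_j=u_j+B_jp$ has been expressed through convex functions $p_1,\dots,p_{j-1}$. Then $|B_j|p$ is a radius of $z_j$, and $p_j=|z_j|+|B_j|p$ is a maximum of two convex functions. This is the classical identity behind (3). The rules (3) then forget how each radius was composed, whereas we keep $p_j$ as a new symbol and collect like terms. Substituting $|z|=(I-|B|)p$ into (2) leads to the definitions

$$B=L(I-|B|),\qquad p=(I-|B|)^{-1}|z|.\tag{4}$$

**Lemma 1** (Prime recursion). *The first equation in (4) has a unique solution $B$, which is strictly lower triangular. We have $z=u+Bp$ and*

$$p_j=\max\big(u_j+2B_j^+p,\ -u_j+2B_j^-p\big)\qquad\text{for } j=1,\dots,s.\tag{5}$$

*Each $p_j$ is a nonnegative, convex and positively homogeneous function of $u_1,\dots,u_j$.*

**Proof.** Row $j$ of the matrix equation reads $B_j=L_j-\sum_{i<j}L_{ji}|B_i|$. This determines the rows successively and shows that $B_{ji}=0$ for $i\ge j$. Next, $z=u+L(I-|B|)p=u+Bp$. Inserting this into $p_j=\max(z_j,-z_j)+|B_j|p$ gives (5). The remaining assertions follow by induction on $j$, because $B^+$ and $B^-$ are nonnegative. $\square$

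We call $p_1,\dots,p_s$ the *primes* of the form. As functions of $u$ they depend on $L$ alone. Every combination $r^\top|z|$ equals $\mu^\top p$ with the vector of *multiplicities* $\mu=(I-|B|)^\top r$.

We say that $z_i$ *depends on $x$* if it is a nonconstant function of $x$ for at least one offset. This requires no rank condition and can hold for all $i$ even when $n=1$.

**Theorem 1** (Unique factorization). *Suppose that every switching variable depends on $x$, and let $\mu\in\mathbb R^s$. Then $x\mapsto\mu^\top p(c+Zx)$ is convex for every offset $c$ if and only if $\mu\ge0$. In particular, it is affine for every $c$ only if $\mu=0$.*

**Proof.** Sufficiency follows from Lemma 1. For necessity we fix $i$ and construct an offset at which only the kink of $p_i$ is visible.

Wherever $|z_l|=\sigma_lz_l$ for all $l<i$ with given signs $\sigma_l\in\{-1,1\}$, the variable $z_i$ agrees with an affine function of $x$. Its gradient depends on these signs but not on $c$. If all these gradients vanished, then for every $c$ the continuous function $z_i$ would take finitely many values and be constant. So we can choose $\sigma_1,\dots,\sigma_{i-1}$ such that the gradient is nonzero.

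Put $\sigma_i=0$, and for $j>i$ choose $\sigma_j\in\{-1,1\}$ with $\sigma_jB_{ji}\le0$. For the offset $c=\sigma-L|\sigma|$ we have $z=\sigma$ at $x=0$. Near this point,

$$p_j=\sigma_ju_j+\sum_{l<j}\big(|B_{jl}|+\sigma_jB_{jl}\big)p_l\qquad\text{for } j\ne i.$$

By the choice of signs, $p_i$ occurs in none of these sums. By induction, all $p_j$ with $j\neq i$ are therefore affine near $x=0$. Hence $\mu^\top p$ equals $\mu_i|z_i|$ plus an affine function there. Since $z_i$ is locally affine and nonconstant and vanishes at $x=0$, convexity forces $\mu_i\ge0$. The last assertion follows by applying this to $\mu$ and $-\mu$. $\square$

Thus divisibility that holds for all offsets is the componentwise order of multiplicities, and greatest common divisors are componentwise minima. Testing convexity at points where a single neuron switches is also the approach of Gagneux et al. [15], who keep the biases fixed and enumerate activation patterns.

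For $Z=I$, the existence of such a factorization is a case of a known geometric fact. The cones of constant signature are then the orthants in the coordinates $z$. The continuous functions that are affine on each of them are the sums of an affine function and some $r^\top|z|$. The cones form the normal fan of a combinatorial cube, and Castillo et al. [16] proved that the cone of Minkowski summands of such a cube is simplicial. That simpliciality yields unique signed Minkowski decompositions is pointed out in [17]. What we need in addition are the statement for arbitrary $Z$ and the explicit recursion (5), on which the minimality proof rests.

## 3. Cancelling Common Factors

Define

$$\gamma=(I-|B|)^\top w,\qquad \delta^*=|\gamma|^\top p.\tag{6}$$

Since $f=d+a^\top x+\gamma^\top p$, the function $\delta^*$ is a nonnegative radius of $f$ for every offset. Its two parts

$$\check f^*=d+a^\top x+2(\gamma^+)^\top p,\qquad \hat f^*=d+a^\top x-2(\gamma^-)^\top p\tag{7}$$

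have no prime in common, and we call them the decomposition *in lowest terms*.

Call a vector $r\in\mathbb R^s$ *admissible* if, for every offset $c$, the function $r^\top|z|$ is a radius of the corresponding $f$. The propagated radius has admissible weights. Up to an affine term, so has the radius $G+H$ produced by the layerwise rule, because $\max(G,H)=\frac12(G+H+|z_j|)$ whenever $G-H=z_j$.

**Theorem 2** (Lowest terms). *Suppose that every switching variable depends on $x$. Then $r$ is admissible if and only if $(I-|B|)^\top r\ge|\gamma|$. In that case $r^\top|z|-\delta^*$ is a nonnegative combination of primes, and hence convex and nonnegative.*

**Proof.** Let $\mu=(I-|B|)^\top r$. Up to affine terms, $r^\top|z|\pm f$ equals $(\mu\pm\gamma)^\top p$. By Theorem 1, both functions are convex for all offsets exactly when $\mu\ge|\gamma|$. Finally, $r^\top|z|-\delta^*=(\mu-|\gamma|)^\top p$. $\square$

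In particular, the propagated bounds satisfy $\hat f\le\hat f^*\le f\le\check f^*\le\check f$. For a nonnegative radius the condition number of [2] equals $\sup\max(1,\delta/|f|)$, so $\delta^*$ also minimizes this number over all admissible weights.

> **Algorithm 1** Reduction to lowest terms
>
> **Require:** $L$, $w$
> 1. For $j=1,\dots,s$ set $B_j=L_j-\sum_{i<j}L_{ji}|B_i|$.
> 2. Set $\gamma=w-|B|^\top w$.
> 3. Solve $r^*=|\gamma|+|B|^\top r^*$ by back substitution.
> 4. Return the weights $r^*$ of $\delta^*=(r^*)^\top|z|$.

If $L$ has $N$ nonzero entries, Algorithm 1 takes $O(sN+s^2)\subset O(s^3)$ operations. For rational data the bit lengths stay polynomial, since each $B_{ji}$ is a signed sum of at most $2^s$ products of at most $s$ entries of $L$.

The reduction is performed once for all $x$ and $c$. Afterwards the two bounds cost one inner product more than $f$ itself. Generalized gradients also remain cheap. Let $\Sigma$ be any diagonal matrix of signs $\pm1$ with $\Sigma z(x)\ge0$. Then

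$$a^\top+(w\pm r^*)^\top\Sigma(I-L\Sigma)^{-1}Z$$

is a subgradient of $\check f^*$ or a supergradient of $\hat f^*$ at $x$, respectively. Indeed, $(w\pm r^*)^\top|z|$ is convex or concave in $u$, and it is linear on the full-dimensional cone $\{u:\Sigma z\ge0\}$.

**Example 1** (Nothing cancels). For Nesterov's function $\frac14|x_1-1|+\sum_{i<n}\big|x_{i+1}-2|x_i|+1\big|$ we have $B=L$. The only negative multiplicities are those of the primes $|x_i|$ with $i<n$, and they equal $-2$. Hence $\hat f^*=-4\sum_{i<n}|x_i|$, so the decomposition computed in [2] is already in lowest terms.

**Example 2** (Exponential cancellation). Consider the ReLU network of width two given by $v_0=x\in\mathbb R$ and

$$v_j=\max(0,v_{j-1}-\alpha_j)-\max(0,v_{j-1}-\beta_j),\qquad f=v_\ell.$$

Up to constants, the layerwise rule gives $v_j=G_j-H_j$ with $G_0=x$, $H_0=0$ and

$$G_j=\max(G_{j-1}-\alpha_j,H_{j-1})+H_{j-1},\qquad H_j=\max(G_{j-1}-\beta_j,H_{j-1})+H_{j-1}.$$

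Between $-\infty$ and $\infty$ the slope of the radius $G_\ell+H_\ell$ increases by $2^\ell$. Omitting the final summand $H_{j-1}$ from both formulas gives, up to an affine term, a radius with admissible weights whose slope increases by $2$. By Theorem 2, the slope of $\delta^*$ increases by at most $2$.

## 4. Establishing Minimality Among All Decompositions

Theorem 2 compares $\delta^*$ only with radii that have the switching structure of $f$. Other radii need not be divisible by $\delta^*$, even if $Z=I$. For instance,

$$f=\big|x_2+|x_1|\big|+\big|x_3+|x_1|\big|=p_2+p_3-2p_1$$

has $\delta^*=f+4|x_1|$. Another radius is $\delta=f+4\max(|x_1|,x_2,x_3)$, because $|x_2+t|+|x_3+t|+2\max(t,x_2,x_3)$ is jointly convex and nondecreasing in $t\ge0$. The difference $\delta-\delta^*$ is not convex on the line $x_2=x_3=1$.

One might therefore expect that new kinks, or curved pieces, permit a tighter inclusion. We exclude this by removing one switching variable at a time. Each removal splits every convex function into two, so the induction has to run over families instead of pairs. Call a nonempty set $\Gamma\subset\mathbb R^s$ of nonnegative vectors *coprime* if for every index $i$ some $\mu\in\Gamma$ has $\mu_i=0$.

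**Lemma 2** (Rigidity of coprime families). *Let $\Gamma$ be coprime, and let $\eta:\mathbb R^s\to\mathbb R$ be such that $\mu^\top p+\eta$ is convex in $u$ for all $\mu\in\Gamma$. Then either $\eta$ is affine, or there is an index $j$ such that $t\mapsto\eta(te_j)$ is convex and not affine, while $t\mapsto\eta(te_i)$ is affine for all $i>j$.*

**Proof.** We use induction on $s$, the case $s=0$ being trivial. Choose $\mu^0\in\Gamma$ with $\mu^0_s=0$. The function $\psi=(\mu^0)^\top p+\eta$ is convex, and its first summand does not depend on $u_s$. Hence $t\mapsto\eta(te_s)$ is convex. If it is not affine, we take $j=s$.

Otherwise $\psi(te_s)=\psi(0)+\theta t$ for some $\theta$, and convexity gives

$$\psi(u+te_s)-\theta t\le\tfrac12\psi(2u)+\tfrac12\psi(2te_s)-\theta t=\tfrac12\psi(2u)+\tfrac12\psi(0).$$

For fixed $u$ the left side is convex in $t$ and bounded above, so it is constant. With $\tilde u=(u_1,\dots,u_{s-1})$ we can therefore write

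$$\eta(u)=\tilde\eta(\tilde u)+\theta u_s.$$

Now let $\mu\in\Gamma$. For each $t$ and either sign, the function

$$\tilde u\mapsto\mu^\top p(\tilde u,\pm t)-\mu_st+\tilde\eta(\tilde u)$$

is convex. By (5), at each $\tilde u$ we have $p_s(\tilde u,\pm t)=t+2B_s^\pm p$ for all large $t$. Letting $t\to\infty$ shows that both functions

$$\sum_{i<s}\big(\mu_i+2\mu_sB_{si}^\pm\big)\,p_i+\tilde\eta$$

are convex.

Let $\tilde\Gamma\subset\mathbb R^{s-1}$ consist of all these coefficient vectors, for all $\mu\in\Gamma$ and both signs. They are nonnegative. Given $i<s$, choose $\mu\in\Gamma$ with $\mu_i=0$ and then a sign with $B_{si}^\pm=0$. The resulting vector vanishes in position $i$, so $\tilde\Gamma$ is coprime. Since $p_1,\dots,p_{s-1}$ are the primes of the leading block of $L$, the induction hypothesis applies to $\tilde\Gamma$ and $\tilde\eta$. It yields the assertion for $\eta$. $\square$

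**Theorem 3** (Minimality). *Suppose that $Z$ has full row rank, and let $\delta$ be any radius of $f$. Then either $\delta-\delta^*$ is affine, or its restriction to some line is convex and not affine. Consequently:*

1. *If $\delta-\delta^*$ is bounded above, then it is constant. In particular, $\delta^*$ is minimal.*
2. *The only decomposition (1) with $\hat f^*\le\hat f\le f\le\check f\le\check f^*$ is (7) itself.*

**Proof.** If $n>s$, append rows to $Z$ so that it becomes invertible, and pad $c$, $L$ and $w$ with zeros. This pads $B$ and $\gamma$ with zeros and changes neither $f$ nor $\delta^*$. We may thus use $u=c+Zx$ as coordinates.

Put $\eta=\delta-\delta^*$. Up to affine terms, the convex functions $\delta\pm f$ equal $2(\gamma^\pm)^\top p+\eta$. The set $\{2\gamma^+,2\gamma^-\}$ is coprime, so Lemma 2 gives the alternative. A convex function that is bounded above on a line is constant there, which proves the first consequence. In the second one we have $0\le\delta\le\delta^*$, and $\delta^*$ vanishes at $u=0$. Hence the constant is zero. $\square$

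If the offsets are regarded as variables, then $Z$ is replaced by $[\,Z\ \ I\,]$, which always has full row rank.

**Corollary 1** (Variable offsets). *For every abs-linear form, and in particular for every ReLU network, $\delta^*$ is a minimal radius of $f$ as a function of $(x,c)$.*

The lemma also singles out $\delta^*$ among all radii by an optimization criterion.

**Corollary 2** (Lexicographic characterization). *Let $Z$ be invertible. For a radius $\delta$, written in the coordinates $u$, let $V_j(\delta)\in[0,\infty]$ be the total increase of the slope of $t\mapsto\delta(te_j)$. Then $\delta$ minimizes $(V_s,\dots,V_1)$ lexicographically over all radii if and only if $\delta-\delta^*$ is affine.*

**Proof.** All $V_j(\delta^*)$ are finite, and affine terms do not change them. If $\delta-\delta^*$ is not affine, the index $j$ from Lemma 2 satisfies $V_j(\delta)>V_j(\delta^*)$ and $V_i(\delta)=V_i(\delta^*)$ for $i>j$. $\square$

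For a fixed offset and an arbitrary $Z$, no efficient procedure can be expected to achieve minimality.

**Proposition 1** (Hardness without the rank condition). *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm computes, for every rational abs-linear form of a function $f$, an abs-linear form of a minimal radius of $f$.*

**Proof.** Given a formula in conjunctive normal form, represent its literals by the functions $\pm x_i$ and put

$$f(x)=\max\Big(0,\ \min_{\text{clauses }C}\ \max_{l\in C}\,l(x)\Big).$$

This function is nonnegative and positively homogeneous, and it has an abs-linear form of polynomial size. It vanishes identically if the formula is unsatisfiable. Otherwise it is not affine near $0$.

Let $\delta$ be a minimal radius, and test whether $\delta(e_i)+\delta(-e_i)=2\delta(0)$ for all $i$. If $f=0$, then every affine minorant of $\delta$ is a radius, so $\delta$ is affine and the test succeeds. Conversely, suppose that the test succeeds. Then $\delta$ agrees with a supporting affine function at $0$ in all points $\pm e_i$, and hence on their convex hull. There both $f$ and $-f$ are convex, so the formula is unsatisfiable. $\square$

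## 5. Extending the Reduction to Piecewise Smooth Functions

Locally, the rank condition of Theorem 3 is exactly LIKQ. Let $f\in C^2_{\rm abs}(\mathbb R^n)$, that is,

$$z=\Phi(x,|z|),\qquad f(x)=\varphi(x,|z|),\tag{8}$$

where $\Phi$ and $\varphi$ are $C^2$ and $\Phi_j$ involves only $x$ and $|z_1|,\dots,|z_{j-1}|$. We move the point of interest to the origin. Near it, the switching variables that do not vanish there have constant signs and can be eliminated. So we assume that the form is *localized*, meaning $z(0)=0$.

Let $Z$, $L$, $a^\top$ and $w^\top$ be the partial derivatives of $\Phi$ and $\varphi$ at $(0,0)$. Let $B$, $\gamma$ and $\delta^*(x)=|\gamma|^\top p(Zx)$ be computed from them. LIKQ holds at the origin if this matrix $Z$ has full row rank [14].

Call a function *negligible* if near $0$ it is the difference of two convex functions of order $O(\|x\|^2)$. Negligible functions form a vector space. Each has a negligible radius, namely the sum of its two convex functions. The next lemma is a second-order variant of Hartman's composition argument [18].

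**Lemma 3** (Smooth remainders). *Let $v_1,\dots,v_k$ be DC near $0$ and vanish at $0$. If $R$ is $C^2$ with $R(0)=0$ and $\nabla R(0)=0$, then $R(v(x))$ is negligible.*

**Proof.** Write $v=g-h$ with componentwise convex $g$ and $h$ that vanish at $0$. These are Lipschitz near $0$, so adding a multiple of $\|x\|$ to all components makes them nonnegative. Replacing $R$ by $(g,h)\mapsto R(g-h)$, we may assume that the $v_i$ themselves are convex, nonnegative and of order $O(\|x\|)$.

Let $\beta$ bound the spectral norm of $\nabla^2R$ on a small box $[0,\varepsilon]^k$. On this box $|\partial_iR(v)|\le\beta\sum_lv_l$. Put

$$Q(v)=\tfrac\beta2\Big(\|v\|^2+\big(\textstyle\sum_lv_l\big)^2\Big).$$

Then $\nabla^2Q\succeq\beta I$ and $\partial_iQ\ge\beta\sum_lv_l$ on the box. Hence $Q$ and $Q+R$ are convex and nondecreasing in each argument there. Their compositions with $v$ are convex near $0$ and of order $O(\|x\|^2)$. $\square$

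**Theorem 4** (Exact local decomposition). *Let $f\in C^2_{\rm abs}(\mathbb R^n)$ be given by a form localized at $0$.*

1. *On some ball around $0$, the function $f$ has a radius $\delta^\sharp(x)=\delta^*(x)+O(\|x\|^2)$.*
2. *If LIKQ holds at $0$, then the subdifferentials of $\delta^\sharp+f$ and $\delta^\sharp-f$ at $0$ form a minimal pair.*
3. *If in addition the form is abs-linear, one can take $\delta^\sharp=\delta^*$. This is then the only radius on the ball with $0\le\delta\le\delta^*$.*

**Proof.** Write $z=Zx+L|z|+R(x,|z|)$, where $R$ and its derivative vanish at the origin. We successively construct convex functions $q_j$ and negligible functions $\varepsilon_j$ near $0$ such that

$$q_j=|z_j|+|B_j|q+\varepsilon_j,\qquad q_j(x)=p_j(Zx)+O(\|x\|^2).\tag{9}$$

Suppose this has been done for all indices below $j$. Then the moduli $|z_i|$ with $i<j$ are DC and vanish at $0$. By (4),

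$$z_j=Z_jx+B_jq+h_j\qquad\text{with}\qquad h_j=R_j(x,|z|)-L_j\varepsilon,$$

and $h_j$ is negligible by Lemma 3. Let $\varepsilon_j$ be a negligible radius of $h_j$, and define $q_j$ by the first equation in (9). Then

$$q_j=\max\big(Z_jx+2B_j^+q+\varepsilon_j+h_j,\ -Z_jx+2B_j^-q+\varepsilon_j-h_j\big)$$

is convex. Comparison with (5) gives the second equation in (9).

In the same way, $f=f(0)+a^\top x+\gamma^\top q+h$ with a negligible $h$. Adding a negligible radius of $h$ to $|\gamma|^\top q$ gives $\delta^\sharp$ and proves the first assertion.

It also follows that $f'(0;x)=a^\top x+\gamma^\top p(Zx)$, and that the two subdifferentials have the support functions $\delta^*\pm f'(0;\cdot)$. Take any pair of nonempty compact convex subsets with the same difference of support functions. The mean of their support functions is a radius of $f'(0;\cdot)$ that lies below $\delta^*$ and vanishes at $0$. By Theorem 3 it equals $\delta^*$, so the two pairs coincide.

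In the abs-linear case all remainders vanish. If $0\le\delta\le\delta^*$ on the ball, then $\delta(0)=0$, and $\delta'(0;\cdot)\le\delta^*$ is a radius of $f'(0;\cdot)$. Theorem 3 and the convexity of $\delta$ give $\delta\ge\delta'(0;\cdot)=\delta^*$. $\square$

Thus, under LIKQ, Algorithm 1 computes a minimal quasidifferential in any dimension, and an exact local DC decomposition attains it.

For the form (2), LIKQ holds at every point for almost every offset. Indeed, at a point with signature matrix $\Sigma$, the localized $Z$ consists of the active rows of $(I-L\Sigma)^{-1}Z$. If these rows are dependent, the vanishing of the same rows of $(I-L\Sigma)^{-1}(c+Zx)$ confines $c$ to a hyperplane.

**Example 3** (The half pipe). The function $\max(x_2^2-\max(x_1,0),0)$ from [2] is DC, since it equals $\max(x_2^2,x_1)-\max(x_1,0)$. It shows that LIKQ cannot be dropped from the second assertion. Its directional derivative at $0$ vanishes, so a minimal pair consists of singletons. However, $f=x_2^2-\max(x_1,0)$ near each point $(0,x_2)$ with $x_2\ne0$. At these points every radius has two subgradients whose first components differ by at least $1$. By local boundedness and closedness of the subdifferential, the same holds at the origin.

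## 6. Exploiting the Cancellation in the DC Algorithm

In the notation (1), DCA iterates

$$x_{k+1}\in\operatorname*{argmin}_x\big\{\check f(x)+\hat g_k^\top x\big\}\qquad\text{with}\qquad\hat g_k\in\partial\hat f(x_k).\tag{10}$$

For the decomposition (7), the inner problem is the linear program

$$\min_{x,q}\ (a+\hat g_k)^\top x+2(\gamma^+)^\top q\quad\text{s.t.}\quad q\ge c+Zx+2B^+q,\quad q\ge-c-Zx+2B^-q.$$

Indeed, by (5) the least feasible $q$ for a given $x$ is $p$. An uncancelled common divisor adds its own Bregman distance to the inner objective and so acts as a proximal term in the sense of [2, Section 5.2].

DCA can be slow on convex functions; see [19] for a smooth example. The next theorem shows that the common divisor created by (3) can alone cause exponentially many iterations. It holds for every choice of $\hat g_k$, and therefore also for the reflection variant of [2].

Let $T(t)=\frac34t+\frac94|t|-2=\max(3t,-\frac32t)-2$. For $x\in\mathbb R$ define

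$$z_1=x,\qquad z_{j+1}=T(z_j),\qquad f(x)=\sum_{j=1}^s\big(\tfrac29\big)^jz_{j+1}.\tag{11}$$

The switching variables are $z_1,\dots,z_s$.

**Theorem 5** (Exponential gap). *Let $s=10m$ with an integer $m\ge6$. The function (11) is convex, has the unique minimizer $0$, and satisfies LIKQ everywhere. With the decomposition in lowest terms, DCA reaches $0$ in one iteration from any starting point. With the propagated decomposition and $x_0=1$, every sequence satisfying (10) needs at least $2^{m-1}$ iterations to reach $0$.*

**Proof.** *Lowest terms.* Up to an additive constant in $f$, changing the offset amounts to setting $z_1=x+\alpha_1$ and $z_{j+1}=T(z_j)+\alpha_{j+1}$. Define

$$\phi_{s+1}(t)=t,\qquad\phi_j(t)=t+\tfrac29\,\phi_{j+1}\big(T(t)+\alpha_{j+1}\big).$$

If $\phi_{j+1}$ is convex with slopes in $(0,3)$, then the second summand is convex with slopes in $(-1,2)$. By backward induction, all $\phi_j$ are convex with slopes in $(0,3)$. Hence $f=\frac29\phi_2(T(z_1)+\alpha_2)$ is convex for every offset, with slopes in $(-1,2)$. For $\alpha=0$ its slope has the sign of $x$, so $0$ is the unique minimizer.

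All $z_j$ depend on $x$, so Theorem 1 gives $\gamma\ge0$. Thus $\hat f^*$ is affine, and the first inner problem minimizes $f$ itself.

*The kinks.* We have $T(0)=-2$ and $T(-2)=T(1)=1$. So at most one switching variable vanishes at any point. If $z_i(\xi)=0$, then $z_i$ is affine near $\xi$ with a slope of modulus $\lambda\ge(3/2)^{i-1}$. This proves LIKQ.

The map $T$ sends each of the intervals $(-2,0)$ and $(0,1)$ bijectively onto $(-2,1)$. Hence $z_i$ has $2^{i-2}$ zeros in $(0,1)$ for $i\ge2$. Together, $z_2,\dots,z_m$ have $2^{m-1}-1$ distinct zeros there.

*The propagated radius.* The rules (3) give

$$\delta z_1=0,\qquad\delta z_{j+1}=\tfrac{21}4\,\delta z_j+\tfrac94|z_j|,\qquad\delta f=\sum_{j=1}^s\big(\tfrac29\big)^j\delta z_{j+1}.$$

Since all coefficients of $z_j$ and $|z_j|$ in (11) are positive, first converting (11) to the form (2) gives the same radius.

Let $\xi$ be a zero of $z_i$ with $i\le m$. Write $[v]=v'_+(\xi)-v'_-(\xi)$ for the jump of a derivative, and put $J=\frac92\lambda$. Then $[z_{i+1}]=[\delta z_{i+1}]=J$. Because $z_{i+1}(\xi)=-2$, we have $[|z_{i+1}|]=-J$, and therefore $[z_{i+2}]=-\frac32J$ and $[\delta z_{i+2}]=3J$. All later variables, starting with $z_{i+2}$, equal $1$ at $\xi$. Induction now yields, for $l\ge1$,

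$$[|z_{i+1+l}|]=-\tfrac12\,3^lJ,\qquad[\delta z_{i+1+l}]=\Big(\tfrac12\,3^l+\tfrac27\big(\tfrac{21}4\big)^l\Big)J.$$

All $\delta z_j$ are convex, so we may keep only the last summand of $\delta f$. Using $(7/6)^{10}>14/3$, we get

$$[\delta f]\ \ge\ \big(\tfrac29\big)^s\,\tfrac27\big(\tfrac{21}4\big)^{s-i}J\ \ge\ \tfrac67\big(\tfrac76\big)^s\big(\tfrac27\big)^i\ \ge\ \tfrac67\big(\tfrac43\big)^m\ >\ 4.$$

*The iteration.* Suppose that $x_k>\xi$. Concavity gives $\hat g_k\le\hat f'_+(\xi)$. The left derivative of the inner objective at $\xi$ is therefore at most

$$\check f'_-(\xi)+\hat f'_+(\xi)=f'_-(\xi)+f'_+(\xi)-[\delta f]<0.$$

Hence $x_{k+1}\ge\xi$. The iteration cannot pass any of the $2^{m-1}-1$ zeros without landing on it, and it needs at least one more step to reach $0$. $\square$

## 7. Summary, Conclusions and Outlook

The comparison with fractions made in [2] can be turned into theorems.

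- An abs-linear form has one convex prime per switching variable, determined by $B=L(I-|B|)$. Cancellation takes $O(s^3)$ operations. If all switching variables depend on $x$, the resulting radius divides every radius $r^\top|z|$ that is valid for all offsets.
- If $Z$ has full row rank, the result is minimal among all DC decompositions. This covers every form when the offsets are variables. For fixed offsets and arbitrary $Z$, finding a minimal radius is NP-hard.
- At a point where LIKQ holds, a function in $C^2_{\rm abs}$ has an exact local DC decomposition that attains a minimal quasidifferential.
- On the convex functions (11), cancellation reduces the number of DCA iterations from at least $2^{s/10-1}$ to one.

Minimal does not mean small. For $z_1=x_1$, $z_{j+1}=x_{j+1}+|z_j|$ and $f=|z_s|$, Algorithm 1 returns the propagated radius $\sum_j2^{s-j}|z_j|$, which is minimal by Theorem 3. So the factor $2$ in (3) cannot be lowered in general. Nor do we claim that $\delta^*$ has the smallest Lipschitz constant or the fewest pieces among all radii.

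For fixed offsets and $s>n$, some sign patterns do not occur, and further cancellation may be possible. Signs that are known to be constant on a trust region can be eliminated before Algorithm 1 is run. How much this gains on trained networks, or within successive piecewise linearization, remains to be tested numerically.
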